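# The Exact Worst-Case Duality Gap of Neural Resource Allocation Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deep neural network is trained in the dual domain to allocate resources under $u$ ergodic constraints, the dual value is a level of performance that the network may be unable to deliver. The standard bounds on this shortfall assume that the network is nearly universal. This paper drops that assumption and asks how much of the dual value is delivered by a network with $\kappa$ times as many weights. For wide and sufficiently deep ReLU networks and noninteger $\kappa>1$, the worst-case shortfall is shown to converge to $\gamma_u(\lfloor\kappa\rfloor)$, where $\gamma_u(k)$ is the largest possible loss from time sharing among only $k$ operating points. The gap is thus a staircase. It stays at $1-1/u$ until the size doubles and vanishes once $\kappa>u$. For fully connected networks, multiplying the width by $r$ and adding five layers leaves a gap of $\gamma_u(r^2)$, which has order $\min\{1,\sqrt{\log(u/r^2)}/r\}$ for $r\ll\sqrt u$. Up to a constant factor in size, the same law holds when performance is linear in the allocation.

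## I. Introduction

A wireless system chooses an allocation $\mathbf p(\mathbf h)$ in each fading state $\mathbf h$ and is judged by a vector of $u$ long term averages. If the fading distribution has no atoms and all measurable policies are allowed, the resulting optimization problem has no duality gap, even though it is not convex [2]. Eisen, Zhang, Chamon, Lee and Ribeiro [1] proposed to represent the policy by a deep neural network (DNN) and to train it in the dual domain. They showed that if the DNN approximates every admissible policy to within $\epsilon$, then its dual value is within $O(\epsilon)$ of the unparameterized optimum.

Later work extended this guarantee to constrained statistical learning [3], to the feasibility of Lagrangian optimizers [4], and to pointwise constraints [5]. In each case the gap is bounded by the error with which the parameterization approximates a larger class, such as its convex hull. The gap is zero for suitable dense classes of infinite dimension [6]. For a DNN of a given size, however, the approximation error is generally unknown and may be of order one (Remark 1).

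Without any approximation property, the dual value is attained by a random mixture of finitely many networks [7], and hashing can approximately remove the randomness [8]. When losses are convex, one can instead average the networks inside a larger one. This gives the limited-capacity minimax theorem of [9], which is the closest precedent for our comparison between networks of two sizes, and it is related to the duality bound for multi-branch architectures in [10]. These results give sufficient sizes. To our knowledge, the following question has not been addressed: *how much of the dual value of a DNN can be delivered by a single DNN that is larger by a given factor?* Our first contribution is an exact answer.

**(C1)** The worst-case gap is asymptotically $\gamma_u(k)$, a one-sided approximate Carathéodory constant, where $k$ is the integer part of the ratio between the numbers of weights (Theorem 1). In particular, the ordinary duality gap of wide DNNs can approach $1-1/u$, the largest value possible for any policy class.

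One half of this result is a construction. It follows the classical idea of using a nonatomic observation in place of randomization [11], [12], and the idea that one network can store many smaller ones if few are active at a time [13], [14].

**(C2)** For every strictly feasible problem with nonatomic fading, widening the DNN by a factor of about $\lceil\sqrt u\rceil$ and adding five layers delivers its entire dual value (Section IV). No universality, concavity or continuity of the performance function is needed.

The other half is the main difficulty. To replace a mixture, a network only has to imitate each component on a fraction of the fading states, and it may choose these states. If the components are lookup tables, a fraction of each table is enough and mixing costs almost nothing. We show that DNNs can behave in the opposite way.

**(C3)** There are DNNs that are almost as costly to imitate on *any* set of states of probability $\delta$ as on all states, and these costs add up across DNNs. This gives a converse with the sharp leading constant against ReLU networks of any depth and connectivity (Section V-A).

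One might suspect that the converse depends on a badly nonconvex performance function. Up to a constant factor it does not.

**(C4)** The same law holds, up to a universal constant factor in size, for beam selection problems whose unparameterized form is a linear program (Section V-B).

## II. Resource Allocation with Neural Network Policies

We use the formulation of [1]. The fading state is a random vector $\mathbf h\in\mathbb R^n$, and a Borel function $\mathbf f:\mathbb R^m\times\mathbb R^n\to\mathbb R^u$ gives the instantaneous performance. For a class $\Phi$ of policies $\boldsymbol\phi:\mathbb R^n\to\mathbb R^m$, the primal value is

$$
\begin{aligned}
P^*(\Phi):=\sup_{\boldsymbol\phi\in\Phi,\ \mathbf x\in\mathcal X}\ & g_0(\mathbf x)\\
\text{s.t. }\ &\mathbf x\le \mathbb E\big[\mathbf f(\boldsymbol\phi(\mathbf h),\mathbf h)\big],\quad \mathbf g(\mathbf x)\ge\mathbf 0 .
\end{aligned}\tag{1}
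$$

The utilities $g_0$ and $\mathbf g$ are finite and concave on $\mathbb R^u$, $g_0$ is nondecreasing, and $\mathcal X$ is convex. Instantaneous restrictions are enforced by a fixed output map, such as clipping, thresholding or softmax, which we absorb into $\mathbf f$.

**Example 1 (Power control).** The policy output is clipped to $[0,p_{\max}]^m$, and $\mathbf f$ lists the $m$ rates of an interference channel together with the negative of the total power. Here $u=m+1$.

**Example 2 (Beam selection).** A transmitter selects one of $m$ beams with probabilities $\boldsymbol\pi(\mathbf p)=\operatorname{softmax}(\mathbf p)$. In state $\mathbf h$, beam $F_j(\mathbf h)$ reaches the $j$th group of users and delivers the rate vector $\mathbf v_j$. The other beams deliver nothing. Then $\mathbf f=\sum_j\pi_{F_j(\mathbf h)}\mathbf v_j$ is linear in $\boldsymbol\pi$.

### A. Network classes

All networks have biases, the activation $\sigma(z)=\max\{z,0\}$, and an affine output layer. We consider two classes.

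- $\mathcal N(W,L)$ contains the fully connected networks with $L$ hidden layers of width at most $W$. For fixed $L$ and $n,m=o(W)$, this architecture has $(1+o(1))(L-1)W^2$ parameters.
- $\mathcal S(q)$ contains all feedforward networks with at most $q$ nonzero parameters. Their depth is arbitrary and skip connections are allowed.

**Remark 1.** Suppose that fading is nonatomic and that all measurable allocations with values in $[0,1]$ are admissible. Then no fixed architecture is $\epsilon$-universal in the sense of [1] for $\epsilon<1/2$. Indeed, the clipped networks have finite pseudodimension [16], so they form a totally bounded subset of $L^1$. A sequence of independent, unbiased $\{0,1\}$-valued allocations is asymptotically at distance $1/2$ from each $[0,1]$-valued function, and hence from this whole set.

## III. The Dual Value and Its Shortfall

The Lagrangian dual of (1) has value

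$$
D^*(\Phi):=\inf_{\boldsymbol\lambda,\boldsymbol\mu\ge\mathbf 0}\ \sup_{\boldsymbol\phi\in\Phi,\ \mathbf x\in\mathcal X}\ g_0(\mathbf x)+\boldsymbol\mu^T\mathbf g(\mathbf x)+\boldsymbol\lambda^T\big(\mathbb E[\mathbf f(\boldsymbol\phi(\mathbf h),\mathbf h)]-\mathbf x\big).\tag{2}
$$

We study it under the following conditions.

**Assumption 1.** The distribution of $\mathbf h$ has no atoms.

**Assumption 2.** There is an integrable $\bar f(\mathbf h)$ with $\|\mathbf f(\mathbf p,\mathbf h)\|_\infty\le\bar f(\mathbf h)$ for all $\mathbf p$.

**Assumption 3.** There are $\boldsymbol\phi_0\in\Phi$, $\mathbf x_0\in\mathcal X$ and $s>0$ with $\mathbf g(\mathbf x_0)>\mathbf 0$ and $\mathbb E[\mathbf f(\boldsymbol\phi_0(\mathbf h),\mathbf h)]\ge\mathbf x_0+s\mathbf 1$.

Assumptions 1 and 3 also appear in [1]. Assumption 2 holds in Example 1 whenever the channel gains have finite means.

Let $\mathcal R(\Phi):=\{\mathbb E[\mathbf f(\boldsymbol\phi(\mathbf h),\mathbf h)]:\boldsymbol\phi\in\Phi\}$ be the set of performance vectors. The Lagrangian is affine in the performance vector, so (2) does not change if $\mathcal R(\Phi)$ is replaced by its convex hull. Under Assumptions 2 and 3, convex duality then gives

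$$
D^*(\Phi)=\sup\{g_0(\mathbf x):\ \mathbf x\le\mathbf z,\ \mathbf z\in\operatorname{conv}\mathcal R(\Phi),\ \mathbf g(\mathbf x)\ge\mathbf 0,\ \mathbf x\in\mathcal X\}.\tag{3}
$$

The dual value is therefore the value of time sharing among the policies in $\Phi$.

### A. Time sharing among few policies

Write $\operatorname{conv}_k\mathcal V$ for the set of convex combinations of at most $k$ points of $\mathcal V$.

**Definition 1.** The constant $\gamma_u(k)$ is the least $\gamma\ge0$ with the following property. For every finite $\mathcal V\subset[0,1]^u$ and every $\mathbf z\in\operatorname{conv}\mathcal V$, some $\mathbf y\in\operatorname{conv}_k\mathcal V$ satisfies $\mathbf y\ge\mathbf z-\gamma\mathbf 1$.

This constant involves neither networks nor fading. Its size follows from known tools, with the upper bound in (4) due to Reis and Rothvoss [15].

**Proposition 1.** For $k\ge u$ we have $\gamma_u(k)=0$. For $k<u$ we have $1/(k+1)\le\gamma_u(k)\le1-k/u$, and the worst case is attained by a set of at most $u$ points. Moreover, $\gamma_u(1)=1-1/u$. There are universal constants $c_0,c_1,C_1>0$ such that, for $k\le c_0u$,

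$$
c_1\min\Big\{1,\sqrt{\tfrac{\ln(u/k)}{k}}\Big\}\le\gamma_u(k)\le C_1\min\Big\{1,\sqrt{\tfrac{\ln(u/k)}{k}}\Big\}.\tag{4}
$$

*Proof:* See Appendix A. ∎

### B. The worst-case gap

A worst case is meaningful only after the scales of performance and utility are fixed.

**Definition 2.** A problem is *normalized* if Assumption 1 holds, $\mathbf f$ takes values in $[0,1]^u$, $\mathcal X=\mathbb R^u$, the constraint $\mathbf g$ is absent, and $g_0$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$.

Max-min fairness is a typical normalized utility. Normalized problems automatically satisfy Assumptions 2 and 3. For a network class $\Psi$, define

$$
\Gamma_{W,L}(\Psi):=\sup\big[D^*(\mathcal N(W,L))-P^*(\Psi)\big],\tag{5}
$$

where the supremum is over normalized problems with $u$ ergodic constraints and $n,m\le\sqrt W$. Our main result evaluates this quantity.

**Theorem 1.** Fix $u\ge2$.

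(a) If $\kappa>1$ is not an integer and $L$ is large enough that $\kappa(L-1)<\lceil\kappa\rceil(L-3)$, then

$$
\lim_{W\to\infty}\Gamma_{W,L}\big(\mathcal S(\kappa(L-1)W^2)\big)=\gamma_u(\lfloor\kappa\rfloor).
$$

(b) If $r\ge1$ is an integer and $L\ge7r^2+4$, then

$$
\lim_{W\to\infty}\Gamma_{W,L}\big(\mathcal N(r(W+2),L+5)\big)=\gamma_u(r^2).
$$

(c) If $L\ge6$, then $\lim_{W\to\infty}\Gamma_{W,L}(\mathcal N(W,L))=1-1/u$.

*Proof:* See Appendix E. ∎

Part (a) says that, in the worst case, extra weights help only when they make room for one more complete copy of the original network. With three constraints, for example, the gap is $2/3$ for $1<\kappa<2$, is $1/3$ for $2<\kappa<3$, and is zero for $\kappa>3$. Part (b) says that a plain fully connected network attains this optimal tradeoff. Part (c) says that size alone does not make the duality gap small uniformly over problems. Some hypothesis like the approximation assumptions of [1], [3]–[5] is therefore necessary if the architecture is kept fixed.

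## IV. Delivering the Dual Value

The upper bounds in Theorem 1 hold at finite width and extend to the general problem (1).

**Theorem 2.** Let Assumptions 1 and 2 hold, let $r\ge1$ be an integer, and let $W\ge\max\{m,\,n+12\sqrt u\}$. Put $\Phi=\mathcal N(W,L)$ and $\Psi=\mathcal N(r(W+2),L+5)$.

(a) For $k\le r^2$, each point of $\operatorname{conv}_k\mathcal R(\Phi)$ is a limit of performance vectors of networks in $\Psi$. These networks have at most $k(L-1)W^2+O((n+m)W)$ nonzero parameters, where the implied constant depends only on $u,r,L$.

(b) If Assumption 3 holds and $r\ge\sqrt u$, then $P^*(\Psi)\ge D^*(\Phi)$.

(c) If Assumption 3 holds, $\mathbf f$ takes values in $[0,1]^u$, and $\gamma_u(r^2)<s$, then

$$
P^*(\Psi)\ge D^*(\Phi)-\frac{D^*(\Phi)-g_0(\mathbf x_0)}{s}\,\gamma_u(r^2).\tag{6}
$$

*Proof:* See Appendix B. ∎

The ratio in (6) is the usual Slater bound on the norm of the multipliers, whose analogue appears in [1, Theorem 1]. There it multiplies a Lipschitz constant and an approximation error. Here it multiplies a number that depends only on $u$ and $r$. The guarantee also concerns the primal value, so it is approached by deterministic policies that satisfy every constraint.

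## V. Limits of Smaller Networks

The hard problems below have independent Rayleigh fading. Their performance functions are variants of Example 2 in which the maps $F_j$ are chosen at random from a family of DNNs.

### A. A sharp converse

**Theorem 3.** Let $1\le k<u$, $L\ge4$ and $\epsilon\in(0,1)$. There is an $n$ such that, for all large $W$, some normalized problem with $n$ independent Rayleigh channels and $m=1$ satisfies

$$
P^*(\mathcal S(q))\le D^*(\mathcal N(W,L))-\gamma_u(k)+\epsilon,\qquad q=(1-\epsilon)(k+1)(L-3)W^2 .\tag{7}
$$

In this problem $\mathbf f$ is Lipschitz in the allocation, and no measurable policy has utility above $D^*(\mathcal N(W,L))+\epsilon$.

*Proof:* See Appendix C. ∎

The last assertion shows that a nearly optimal dual value does not by itself certify a good network. Taking $k=u-1$ also shows that the factor $\sqrt u$ in Theorem 2(b) has the right leading constant for deep networks. At depth $L+5$, any widening factor below $\sqrt{u(L-3)/(L+4)}$ leaves a worst-case gap of at least $1/u-o(1)$.

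### B. Linear performance functions

The problem in Theorem 3 requires the allocation to be accurate over a large dynamic range. The next result removes this feature, along with the nonconvexity of the unparameterized problem.

**Theorem 4.** Let $1\le k<u$, $L\ge7$ and $\epsilon\in(0,1)$. For all large $W$, there is a normalized problem with independent Rayleigh channels and $n,m\le\sqrt W$ in which $\mathbf f$ is linear in $\operatorname{softmax}(\mathbf p)$ and

$$
P^*(\mathcal N(W',L'))\le D^*(\mathcal N(W,L))-\gamma_u(k)+\epsilon\tag{8}
$$

whenever $W'\ge W$ and $W'L'\le2^{-8}\sqrt k\,WL$.

*Proof:* See Appendix D. ∎

For linear problems, the limiting worst-case gap of $\mathcal N(r(W+2),L+5)$ thus lies between $\gamma_u(Cr^2)$ and $\gamma_u(r^2)$, with $C$ universal. By (4), it has order $\min\{1,\sqrt{\ln(u/r^2)}/r\}$ when $r$ is at most a small multiple of $\sqrt u$.

## VI. Conclusion

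We determined how much of the dual value of a ReLU network can be delivered by a larger one. In the worst case, the larger network can do no better than store as many copies of the smaller one as its weights allow and time share among them. Nonatomic fading always lets it do that well.

These results concern representation with unrestricted real weights, and they make no claim about the convergence of training. The hard problems depend on the network size and are constructed for the purpose, so the gap for Shannon rates in a given interference channel may be much smaller. For fully connected networks of nearly equal depth, the exact gap at general noninteger widening factors remains open.

## Appendix A: Proof of Proposition 1

Move $\mathbf z$ in the direction $\mathbf 1$ as far as possible within $\operatorname{conv}\mathcal V$. The resulting point $\mathbf z'\ge\mathbf z$ lies in a face of dimension at most $u-1$. By Carathéodory's theorem, it is a convex combination of $u$ points of $\mathcal V$. Hence $\gamma_u(k)=0$ for $k\ge u$.

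Replacing $\mathcal V$ by these $u$ points and $\mathbf z$ by $\mathbf z'$ does not decrease the loss $\min_{\mathbf y\in\operatorname{conv}_k\mathcal V}\max_i(z_i-y_i)$. The loss is continuous in the $u$ points and their weights, so its maximum is attained.

Keeping the $k$ heaviest points and renormalizing their weights loses at most $1-k/u$. The barycenter of $k+1$ coordinate vectors has loss $1/(k+1)$. For $k=1$, the barycenter of the $u$ binary vectors with exactly one zero has loss $1-1/u$.

For the upper bound in (4), we use [15, Corollary 5]. It states that if $k\le u$ and $\mathcal V\subset[-1,1]^u$, then every point of $\operatorname{conv}\mathcal V$ is within $O(\sqrt{\ln(2u/k)/k})$, in $\|\cdot\|_\infty$, of an average of $k$ points of $\mathcal V$.

For the lower bound, let $\boldsymbol\zeta$ be uniform on $\{-1,1\}^{2k}$. For $\lambda\ge3$,

$$
\Pr\big[\zeta_1+\dots+\zeta_k\ge\min\{\lambda\sqrt k,k\}\big]\ge e^{-9\lambda^2/2}.\tag{9}
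$$

When $\lambda\le\sqrt k/2$, this is the reverse Chernoff bound of [18], as stated in [15, Lemma 11]. Otherwise the probability is at least $2^{-k}\ge e^{-9\lambda^2/2}$. Take $\lambda=\frac13\sqrt{\ln(u/k)}$, which is at least $3$ if $c_0$ is small.

Let $\boldsymbol\alpha\in\mathbb R^{2k}$ be a probability vector with at most $k$ nonzero entries. Then $\frac1{2k}\mathbf 1-\boldsymbol\alpha$ has $k$ entries equal to $1/(2k)$. The contribution of the other entries to its inner product with $\boldsymbol\zeta$ is independent and symmetric. By (9), the halfspace

$$
\big\langle\boldsymbol\zeta,\tfrac1{2k}\mathbf 1-\boldsymbol\alpha\big\rangle\ge\tfrac12\min\{\lambda/\sqrt k,1\}\tag{10}
$$

has probability at least $\frac12\sqrt{k/u}$.

The net theorem of Haussler and Welzl [19] provides, for a family of VC dimension $d$, a set of $O(d\eta^{-1}\ln(1/\eta))$ points that meets every member of probability at least $\eta$. (This form of the bound is from [20].) Halfspaces in $\mathbb R^{2k}$ have $d=2k+1$. So, if $c_0$ is small, there are $u$ sign vectors $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_u$ that meet all the halfspaces (10).

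Let $\mathbf v_j$ have $i$th entry $(1+\zeta_{ij})/2$, and let $\mathbf z$ be the mean of $\mathbf v_1,\dots,\mathbf v_{2k}$. For $\mathbf y=\sum_j\alpha_j\mathbf v_j$, the difference $z_i-y_i$ is half the left side of (10) at $\boldsymbol\zeta_i$. Hence $\gamma_u(k)\ge\frac14\min\{\lambda/\sqrt k,1\}$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbf h'$ be an independent copy of $\mathbf h$. By Assumption 1, $\mathbf h\ne\mathbf h'$ almost surely. Fubini's theorem, applied with a Gaussian direction, gives a vector $\mathbf a$ such that $\Pr[\mathbf a^T\mathbf h=\mathbf a^T\mathbf h']=0$. Thus $t:=\mathbf a^T\mathbf h$ has no atoms.

We use the following theorem of Stromquist and Woodall [12]. Given $u+1$ nonatomic probability measures on a circle and $\alpha\in[0,1]$, there is a union of at most $u$ arcs that has measure $\alpha$ under each of them.

**Lemma 1.** For policies $\boldsymbol\phi_1,\dots,\boldsymbol\phi_k$ and a probability vector $\boldsymbol\alpha$, there is a step function $j:\mathbb R\to\{1,\dots,k\}$ with at most $2u(k-1)$ jumps such that

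$$
\mathbb E[\mathbf f(\boldsymbol\phi_{j(t)}(\mathbf h),\mathbf h)]=\sum_i\alpha_i\,\mathbb E[\mathbf f(\boldsymbol\phi_i(\mathbf h),\mathbf h)].
$$

*Proof:* For $k=2$, let $\boldsymbol\Delta=\mathbf f(\boldsymbol\phi_1(\mathbf h),\mathbf h)-\mathbf f(\boldsymbol\phi_2(\mathbf h),\mathbf h)$. The measures

$$
\nu_0(\mathcal K)=\mathbb E[(1+2\bar f)\mathbb 1\{t\in\mathcal K\}],\qquad \nu_i(\mathcal K)=\nu_0(\mathcal K)+\mathbb E[\Delta_i\mathbb 1\{t\in\mathcal K\}],\quad 1\le i\le u,
$$

are positive, finite and nonatomic. Normalize them and close $\mathbb R$ into a circle. The theorem gives a set $\mathcal K$ with at most $2u$ endpoints such that $\mathbb E[\boldsymbol\Delta\mathbb 1\{t\in\mathcal K\}]=\alpha_1\mathbb E[\boldsymbol\Delta]$. Use $\boldsymbol\phi_1$ on $\mathcal K$ and $\boldsymbol\phi_2$ elsewhere. For larger $k$, splice in one policy at a time. ∎

On a compact set, one neuron can carry any bounded quantity through a layer after a constant is added to it. We use this without further comment. The next lemma is a form of the two-layer memorization construction of [21].

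**Lemma 2.** Let $\varphi$ be a real step function with at most $d^2$ jumps, and let $\mathcal C\subset\mathbb R$ be a compact set containing none of them. Some network with two hidden layers of width $2d+1$ equals $\varphi$ on $\mathcal C$.

*Proof:* Add jumps of size zero outside $\mathcal C$ until there are $d^2$. Split them, in increasing order, into $d$ groups $\tau_{g,1}<\dots<\tau_{g,d}$. For $t\in\mathcal C$, let $g$ be the last group with $\tau_{g,1}<t$, or $g=1$ if there is none. Then $\varphi(t)=c_{g,0}+\sum_ic_{g,i}\mathbb 1\{t>\tau_{g,i}\}$ for suitable constants. For large $K$, all the terms involved satisfy

$$
c\,\mathbb 1\{t>\tau\}=\sigma(K(t-\tau)+c)-\sigma(K(t-\tau))\quad\text{on }\mathcal C.\tag{11}
$$

The first layer carries $t$ and uses (11) to compare it with the first point of each group. Every function of $g$, including $\tau_{g,i}$ and $c_{g,i}$, is then affine in that layer. The second layer carries $c_{g,0}$ and applies (11) to the other $d$ terms. ∎

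*Proof of (a).* Take $k$ networks in $\Phi$ and the function $j(t)$ of Lemma 1. Give the networks distinct labels in $\{1,\dots,r\}^2$, and let $(I_0,I_1)$ be the label of network $j(t)$. Subscripts of $I$ are read modulo $2$.

Choose a compact set $\mathcal C$ of fading states on which $t$ avoids the jumps and for which $\mathbb E[\bar f\,\mathbb 1\{\mathbf h\notin\mathcal C\}]$ is as small as desired. By Assumption 2, it suffices to compute $\boldsymbol\phi_{j(t)}(\mathbf h)$ on $\mathcal C$. On this set, for one large constant $C$, each of the $k$ networks can be written as

$$
\mathbf w_0=\mathbf h+C\mathbf 1\ge\mathbf 0,\qquad \mathbf w_\ell=\sigma(\mathbf A_\ell\mathbf w_{\ell-1}+\mathbf b_\ell)\quad(1\le\ell\le L+1),
$$

with output $\mathbf w_{L+1}-C\mathbf 1$. Pad all the vectors $\mathbf w_\ell$ with zeros to length $W$.

Layers 1 and 2 of the new network carry $\mathbf h$ and compute $I_0$ and $I_1$ by Lemma 2. Their width is at most $n+2(2\lceil r\sqrt{2u}\rceil+1)\le rW$.

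Layer 3 carries $\mathbf h$ and holds the $2r$ control neurons $\sigma(I_e-i+1)$, for $e\in\{0,1\}$ and $1\le i\le r$. These neurons are copied to all later layers. By triangularity, every function of $I_0$ and every function of $I_1$ is linear in them.

For $0\le\ell\le L+1$, layer $4+\ell$ also holds $r$ blocks $\mathbf w_\ell^1,\dots,\mathbf w_\ell^r$ of $W$ neurons each. We set $\mathbf w_0^i=\sigma(\mathbf h+C\mathbf 1-K\mathbb 1\{I_0\ne i\}\mathbf 1)$ and

$$
\mathbf w_\ell^i=\sigma\Big(\sum_{i'=1}^r\big[\mathbf A_\ell^{ii'}\mathbf w_{\ell-1}^{i'}+\mathbf b_\ell^{ii'}\mathbb 1\{I_{\ell-1}=i'\}\big]-K\mathbb 1\{I_\ell\ne i\}\mathbf 1\Big).\tag{12}
$$

Here $\mathbf A_\ell^{ii'}$ and $\mathbf b_\ell^{ii'}$ belong to the network whose label has $I_\ell=i$ and $I_{\ell-1}=i'$. They are zero if that label is unused.

For large $K$, induction on $\ell$ shows that block $I_\ell$ equals the vector $\mathbf w_\ell$ of the selected network and that all other blocks vanish. The output $\sum_i\mathbf w_{L+1}^i-C\mathbf 1$, restricted to its first $m$ coordinates, is therefore correct on $\mathcal C$. The network has $L+5$ hidden layers of width at most $rW+2r$. Each original weight matrix appears once, which gives the parameter count.

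*Proof of (b) and (c).* Let $\gamma=\gamma_u(r^2)$. Take $(\mathbf x,\mathbf z)$ feasible in (3) and $\tau\in(\gamma/s,1]$. Let $\mathbf z_0$ be the performance of $\boldsymbol\phi_0$, and put $(\mathbf x_\tau,\mathbf z_\tau)=(1-\tau)(\mathbf x,\mathbf z)+\tau(\mathbf x_0,\mathbf z_0)$. Then $\mathbf z_\tau\ge\mathbf x_\tau+\tau s\mathbf 1$.

By Definition 1, some $\mathbf y\in\operatorname{conv}_{r^2}\mathcal R(\Phi)$ satisfies $\mathbf y\ge\mathbf z_\tau-\gamma\mathbf 1>\mathbf x_\tau$. In case (b) we have $\gamma=0$, so by rescaling this step needs no bound on the range of $\mathbf f$. By (a), $\mathbf x_\tau$ is feasible for some network in $\Psi$. Hence $P^*(\Psi)\ge(1-\tau)g_0(\mathbf x)+\tau g_0(\mathbf x_0)$. Take the supremum over $\mathbf x$ and let $\tau\downarrow\gamma/s$. ∎

## Appendix C: Proof of Theorem 3

We first reduce the converse to a rank property of a linear family of policies. We then construct a family of DNNs with that property. Here and in Appendix D, $\delta:=1/\lceil5u/\epsilon\rceil$.

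### A. Few random targets can be tracked

Let $\boldsymbol\chi:\mathbb R^n\to\mathbb Z^d$ be measurable, and put $F_A(\mathbf h)=\langle A,\boldsymbol\chi(\mathbf h)\rangle$. We call this family *$(\rho,\delta)$-spread* if every linear subspace that contains $\boldsymbol\chi(\mathbf h)$ with probability at least $\delta$ has dimension at least $\rho$.

A *decoder* $\Lambda$ assigns to each $\mathbf p\in\mathbb R^m$ a list of at most $M$ integers. It may depend on $\mathbf p$ only through the truth values of $T$ strict affine inequalities. A policy $\boldsymbol\psi$ *tracks* $A$ if

$$
\Pr\big[F_A(\mathbf h)\in\Lambda(\boldsymbol\psi(\mathbf h))\big]\ge2\delta .
$$

For a class $\Psi$, let $\Pi(N)$ be the maximum, over states $\mathbf h_1,\dots,\mathbf h_N$, of the number of distinct tuples $(\Lambda(\boldsymbol\psi(\mathbf h_i)))_{i\le N}$ with $\boldsymbol\psi\in\Psi$. For one architecture with $q$ parameters and $U$ hidden neurons in $L'$ layers,

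$$
\Pi(N)\le[11NU(L'+1)]^{qL'}\,[11NT(L'+1)]^{q}.\tag{13}
$$

This is the layerwise count of [16]. It rests on the Warren-type bound stated there: $a\ge q$ polynomials of degree at most $b$ in $q$ variables have at most $2(2eab/q)^q$ patterns of strict positivity. Padding the list if necessary gives at most $(11ab)^q$ patterns for every $a\ge1$. Once the activation patterns of the earlier layers are fixed at all $N$ states, the next preactivations are at most $NU$ polynomials of degree at most $L'+1$ in the parameters. The same holds for the final $NT$ decoder tests. Multiplying these bounds gives (13).

**Lemma 3.** Let the family be $(\rho,\delta)$-spread for an integer $\rho\ge1$, and put $N=(k+1)\rho$. Suppose that the integer $Q\ge u^2/\delta$ satisfies

$$
2^{u+1}\,\Pi(N)\Big(\frac{M}{\delta Q}\Big)^N\le1.\tag{14}
$$

Then there are $A_1,\dots,A_u\in\{0,\dots,Q-1\}^d$ such that:

(i) each $\boldsymbol\psi\in\Psi$ tracks $A_j$ for at most $k$ indices $j$;

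(ii) the values $F_{A_1}(\mathbf h),\dots,F_{A_u}(\mathbf h)$ are distinct with probability at least $1-2\delta$.

*Proof:* Draw the $A_j$ independently and uniformly. Call $(A_1,\dots,A_{k+1})$ *bad* if some policy in $\Psi$ tracks all its members, and fix one such policy $\boldsymbol\psi$ for each bad tuple. Independently draw states $\mathbf h_{ji}$ for $j\le k+1$ and $i\le\rho$. Let $\mathcal G$ be the event that:

- the tuple is bad;
- for each $j$, the vectors $\boldsymbol\chi(\mathbf h_{j1}),\dots,\boldsymbol\chi(\mathbf h_{j\rho})$ are linearly independent;
- $F_{A_j}(\mathbf h_{ji})\in\Lambda(\boldsymbol\psi(\mathbf h_{ji}))$ for all $j,i$.

First condition on a bad tuple and reveal the states one at a time. The third condition holds at a new state with probability at least $2\delta$. The new vector falls in the span of its fewer than $\rho$ predecessors with probability less than $\delta$. Hence $\Pr[\mathcal G]\ge\delta^N\Pr[\text{bad}]$.

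Next condition on states that satisfy the second condition. The third condition confines the $N$ values $F_{A_j}(\mathbf h_{ji})$ to a set of at most $\Pi(N)M^N$ vectors, and this set does not depend on the $A_j$. Each such vector imposes $\rho$ independent linear equations on each $A_j$. These equations determine $\rho$ entries of $A_j$ from the others, so the vector occurs with probability at most $Q^{-N}$. Hence $\Pr[\mathcal G]\le\Pi(N)(M/Q)^N$.

Combine the two estimates and sum over the at most $2^u$ choices of $k+1$ indices. By (14), property (i) fails with probability at most $1/2$.

Finally, $\Pr[\boldsymbol\chi(\mathbf h)=\mathbf 0]<\delta$ because the family is spread. At every other state, the probability over the $A_j$ of a repeated value is less than $u^2/(2Q)\le\delta/2$. By Markov's inequality, (ii) fails with probability less than $1/2$. ∎

### B. From tracking to a duality gap

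By Proposition 1, there are $\mathbf v_1,\dots,\mathbf v_u\in[0,1]^u$ and a point $\mathbf z$ in their convex hull such that

$$
\min_i(y_i-z_i)\le-\gamma_u(k)\quad\text{for all }\mathbf y\in\operatorname{conv}_k\{\mathbf v_1,\dots,\mathbf v_u\}.\tag{15}
$$

Write $F_j=F_{A_j}$ for the functions given by Lemma 3, and let $\omega(\mathbf h)$ be the indicator that their values are distinct. Suppose that nonnegative functions $\pi_y(\mathbf p)$, indexed by the possible values $y$, satisfy

$$
\sum_y\pi_y(\mathbf p)\le1,\qquad \pi_y(\mathbf p)\le\delta\ \text{ for }y\notin\Lambda(\mathbf p).\tag{16}
$$

They define the normalized problem

$$
\mathbf f(\mathbf p,\mathbf h)=\omega(\mathbf h)\sum_{j=1}^u\pi_{F_j(\mathbf h)}(\mathbf p)\,\mathbf v_j,\qquad g_0(\mathbf x)=\min_i(x_i-z_i).\tag{17}
$$

**Lemma 4.** If $\sup_{\boldsymbol\phi\in\Phi}\mathbb E[\pi_{F_j(\mathbf h)}(\boldsymbol\phi(\mathbf h))]=1$ for every $j$, then $D^*(\Phi)-P^*(\Psi)\ge\gamma_u(k)-\epsilon$. Moreover, no measurable policy has utility above $D^*(\Phi)+\epsilon$.

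*Proof:* By the hypothesis and Lemma 3(ii), the closure of $\mathcal R(\Phi)$ contains a vector that dominates $(1-2\delta)\mathbf v_j$, for each $j$. So (3) gives $D^*(\Phi)\ge-2\delta$.

Every policy has performance $\sum_j\alpha_j\mathbf v_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. If it does not track $A_j$, then $\alpha_j\le3\delta$ by (16). By Lemma 3(i), a policy in $\Psi$ therefore has performance at most $\mathbf y+3u\delta\mathbf 1$ for some $\mathbf y$ as in (15). Thus $P^*(\Psi)\le-\gamma_u(k)+3u\delta$. The first claim follows because $5u\delta\le\epsilon$.

If a policy had positive utility, some point of $\operatorname{conv}\{\mathbf v_j\}$ would strictly dominate $\mathbf z$. By (15), its loss would exceed $\gamma_u(k)$, contrary to Definition 1. This proves the second claim. ∎

### C. A spread family of networks

Arrange $SH$ independent channels in $H\ge2$ tiers of $S$ channels each. Quantize channel $a$ into $B$ equiprobable intervals, and let $t_a\in\{0,\dots,B-1\}$ be the index of its interval. Let $\mathcal E$ consist of the pairs $(b,a)$ with $b$ in the tier immediately before that of $a$, so that $|\mathcal E|=(H-1)S^2$. Given a $B\times B$ table $A_{ba}$ for each pair, define

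$$
G_A(\mathbf t)=\sum_{(b,a)\in\mathcal E}A_{ba}(t_b,t_a).\tag{18}
$$

This is a linear family in which $\boldsymbol\chi$ lists the indicators of the events $\{t_b=c',\,t_a=c\}$. We first show that a DNN computes it with about one weight per table entry.

**Lemma 5.** For any real tables $A$ and any $\eta>0$, some network with $H+2$ hidden layers and width

$$
\max\{2SH(2\lceil\sqrt B\rceil+1),\ SB+2SH+1\}
$$

computes $G_A$ to within $\eta$ outside a set of probability at most $\eta$.

*Proof:* By Lemma 2, two layers compute all the $t_a$ and $t_a^2$ outside a set of probability at most $\eta$. Carry these values forward. For each channel $a$ in tier $\ell$ and each level $c$, place in layer $2+\ell$ the neuron

$$
w_{a,c}=\sigma\Big(1-2(t_a-c)^2+\theta\sum_{b:(b,a)\in\mathcal E}\ \sum_{c'}A_{ba}(c',c)\,w_{b,c'}\Big).
$$

Its argument is affine in the previous layer. For small $\theta>0$, induction on $\ell$ gives $w_{a,c}=0$ for $c\ne t_a$ and

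$$
w_{a,t_a}=1+\theta\sum_{b:(b,a)\in\mathcal E}A_{ba}(t_b,t_a)+O(\theta^2).
$$

One more neuron per layer accumulates the sum of the earlier $w_{a,c}$. The output $\theta^{-1}(\sum_{a,c}w_{a,c}-SH)$ equals $G_A(\mathbf t)+O(\theta)$, uniformly over the finitely many $\mathbf t$. ∎

Next we show that the restriction to any set of probability $\delta$ retains almost all the degrees of freedom of the tables. The proof uses the standard monomial method for bounding Hilbert functions; see, e.g., [17].

**Lemma 6.** The family (18) is $(\rho_0(\delta),\delta)$-spread, where

$$
\rho_0(\delta):=(H-1)S^2B^2\Big(1-\frac2B-\frac{2\ln(1/\delta)}{(H-1)S}\Big).\tag{19}
$$

*Proof:* Suppose that a subspace contains $\boldsymbol\chi$ on a set $\mathcal T$ of at least $\delta B^{SH}$ grid points. Since row rank equals column rank, its dimension is at least that of $\{G_A|_{\mathcal T}:A\text{ real}\}$.

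Order the monomials $\mathbf t^{\mathbf e}$ by degree and then lexicographically. Call $\mathbf e$ *standard* if $\mathbf t^{\mathbf e}$ is not a linear combination of smaller monomials on $\mathcal T$. The set $\mathcal D$ of standard exponents has three properties.

- Its monomials form a basis of $\mathbb R^{\mathcal T}$, so $|\mathcal D|=|\mathcal T|$.
- It is closed under decreasing coordinates, because a linear relation can be multiplied by a monomial.
- It lies in $\{0,\dots,B-1\}^{SH}$, because $\prod_{c=0}^{B-1}(t_a-c)=0$ on the grid.

Let $d_{ba}$ be the number of exponents in $\mathcal D$ supported within $\{b,a\}$. By downward closure, this is also the size of the projection of $\mathcal D$ onto those two coordinates. For any matching $\mathcal M\subset\mathcal E$, it follows that

$$
\delta B^{SH}\le|\mathcal D|\le B^{SH}\prod_{(b,a)\in\mathcal M}\frac{d_{ba}}{B^2},
$$

and hence

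$$
\sum_{(b,a)\in\mathcal M}\Big(1-\frac{d_{ba}}{B^2}\Big)\le\ln\frac1\delta .
$$

The graph $\mathcal E$ is bipartite with maximum degree at most $2S$. By König's theorem, it splits into $2S$ matchings. Therefore $\sum_{\mathcal E}d_{ba}\ge|\mathcal E|B^2-2SB^2\ln(1/\delta)$.

Fewer than $2B$ of the exponents counted by $d_{ba}$ have support smaller than $\{b,a\}$. So at least $\rho_0(\delta)$ exponents in $\mathcal D$ have an edge as their exact support. Their monomials have the form $G_A$ and are linearly independent on $\mathcal T$. ∎

### D. Completing the proof

Take $H=L-2$, $S=\lceil4\epsilon^{-1}\ln(1/\delta)\rceil$, $n=SH$ and $B=\lfloor(W-2n-1)/S\rfloor$. For large $W$, the networks of Lemma 5 lie in $\mathcal N(W,L)$. Also,

$$
\rho:=\lfloor\rho_0(\delta)\rfloor\ge(1-\epsilon/2-o(1))(L-3)W^2,
$$

so $N=(k+1)\rho>q$ for large $W$. Fix such a $W$.

With table entries in $\{0,\dots,Q-1\}$, the values of $G_A$ lie in $\{0,\dots,|\mathcal E|Q\}$. Let $\Lambda(p)$ consist of the point of this set nearest to $p$, with ties rounded down. Then $M=1$ and $T=|\mathcal E|Q$.

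After unused neurons are deleted, $\mathcal S(q)$ is covered by finitely many architectures with at most $q$ parameters. By (13), $\Pi(N)\le CQ^q$ with $C$ independent of $Q$. Since $N>q$, condition (14) holds for large $Q$.

The functions $\pi_y(p)=\sigma(1-2|p-y|)$ are Lipschitz and satisfy (16). Lemma 5 supplies the hypothesis of Lemma 4 with $\Phi=\mathcal N(W,L)$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 4

We store several tables in the digits of each weight, using the digit extraction idea of [16]. Set

$$
H=J=\lfloor(L-3)/2\rfloor,\quad S=\lceil8\ln(2/\delta)\rceil,\quad R=2J/\delta,\quad B=\lfloor W/(2S)\rfloor,\quad Q=\lfloor W^{1/3}\rfloor .
$$

Add $J$ further independent channels, quantized to uniform variables $\xi_1,\dots,\xi_J\in\{0,\dots,R-1\}$. For $A=(A^1,\dots,A^J)$, define the linear family

$$
F_A=\sum_{i=1}^J\xi_i\,G_{A^i}(\mathbf t).\tag{20}
$$

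Put $\beta=|\mathcal E|Q$ and $m=JR\beta$. For table entries in $\{0,\dots,Q-1\}$, we have $0\le G_{A^i}<\beta$ and $0\le F_A<m$. Both $n=SH+J$ and $m=O(W^{1/3})$ are at most $\sqrt W$ for large $W$.

*The family is spread.* Repeat the proof of Lemma 6 in the variables $(\mathbf t,\boldsymbol\xi)$. A set of probability at least $\delta$ has at least $\delta B^{SH}R^J$ standard exponents $(\mathbf e,\mathbf e')$. At most $JB^{SH}R^{J-1}=\frac\delta2B^{SH}R^J$ of them have a zero entry in $\mathbf e'$. So the downward closed set $\{\mathbf e:(\mathbf e,\mathbf 1)\text{ is standard}\}$ has at least $\frac\delta2B^{SH}$ elements.

By the matching argument, at least $\rho_0(\delta/2)$ of these elements have an edge as their support. Each gives $J$ standard monomials $\xi_i\mathbf t^{\mathbf e}$ of the form (20). The family is therefore $(\rho,\delta)$-spread with $\rho=\lfloor J\rho_0(\delta/2)\rfloor$. Since $J(H-1)\ge L^2/32$, equation (19) gives $\rho\ge2^{-8}W^2L^2$ for large $W$.

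*The family is computed in $\mathcal N(W,L)$.* By Lemmas 2 and 5, $H+2$ layers of width $W/2+o(W)$ compute the $\xi_i$ exactly and the integer

$$
Z=\sum_i\beta^{i-1}G_{A^i}=G_{\sum_i\beta^{i-1}A^i}
$$

to within $1/4$, outside a set of arbitrarily small probability.

Suppose that $y$ is within $1/4$ of an integer in $[0,\beta^i)$. The coefficient of $\beta^{i-1}$ in the base-$\beta$ expansion of that integer is

$$
\sum_{c=1}^{\beta-1}\Big[\sigma\big(2y-2c\beta^{i-1}+\tfrac32\big)-\sigma\big(2y-2c\beta^{i-1}+\tfrac12\big)\Big].
$$

Subtracting $\beta^{i-1}$ times this digit from $y$ leaves a number within $1/4$ of the remainder. Thus $J$ layers of width $O(\beta+J)=o(W)$ recover all the $G_{A^i}$ exactly. One more layer computes $F_A$, because

$$
\xi G=\sum_{c=1}^{R-1}\big[\sigma(\beta(\xi-c)+G)-\sigma(\beta(\xi-c))\big]
$$

for $\xi\in\{0,\dots,R-1\}$ and $0\le G<\beta$. The total depth is $H+J+3\le L$, and identity layers bring it to $L$.

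Take as outputs the logits $K(2yF_A-y^2)$ for $0\le y<m$, which are affine in $F_A$. As $K\to\infty$, their softmax concentrates on $y=F_A$. So $\boldsymbol\pi=\operatorname{softmax}$ satisfies the hypothesis of Lemma 4.

*Few targets are tracked.* Let $\Lambda(\mathbf p)$ list the indices of the $M=1/\delta$ largest logits, with ties broken by index. Then (16) holds and $T\le m^2\le W$.

Let $\Psi$ be the union of the classes allowed in the theorem. There are $O(W)$ of them, and each has $L'=O(1)$ and $U=O(W)$. Each has a parameter count $q$ with $q(L'+1)\le8(W'L')^2$. Since $N=O(W^2)$, the bases in (13) are at most $W^4$ for large $W$. Hence

$$
\ln\Pi(N)\le2^{-11}kW^2L^2\ln W+O(\ln W).
$$

On the other hand, $M/(\delta Q)\le W^{-1/4}$ for large $W$, so

$$
N\ln\frac{M}{\delta Q}\le-2^{-10}kW^2L^2\ln W .
$$

Condition (14) therefore holds for large $W$, as does $Q\ge u^2/\delta$. Lemmas 3 and 4 give (8), and the function $\mathbf f$ in (17) is linear in $\operatorname{softmax}(\mathbf p)$. ∎

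## Appendix E: Proof of Theorem 1

Let $\Phi=\mathcal N(W,L)$ and let $\Psi$ be the class in the statement. Set $k=\lfloor\kappa\rfloor$ in (a), $k=r^2$ in (b), and $k=1$ in (c).

For large $W$, the closure of $\mathcal R(\Psi)$ contains $\operatorname{conv}_k\mathcal R(\Phi)$ in every problem covered by (5). This is immediate in (c). In (a) and (b) it follows from Theorem 2(a) with $r=\lceil\sqrt k\rceil$, because $n,m\le\sqrt W$ and, in (a), $k<\kappa$.

For a normalized problem, (3) reads $D^*(\Phi)=\sup\{g_0(\mathbf z):\mathbf z\in\operatorname{conv}\mathcal R(\Phi)\}$. Since $g_0$ is nondecreasing and $1$-Lipschitz, Definition 1 gives $\Gamma_{W,L}(\Psi)\le\gamma_u(k)$.

If $k\ge u$, a constant $\mathbf f$ gives the matching lower bound of zero. Otherwise, the hypotheses on $L$ in the three parts are equivalent to

$$
\kappa(L-1)<(k+1)(L-3),\qquad r^2(L+4)<(k+1)(L-3),\qquad L-1<(k+1)(L-3),
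$$

respectively. For small $\epsilon$ and large $W$, the class $\Psi$ is therefore contained in the class $\mathcal S(q)$ of Theorem 3. That theorem gives $\liminf_{W\to\infty}\Gamma_{W,L}(\Psi)\ge\gamma_u(k)-\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
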